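\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\bibpunct{(}{)}{;}{a}{,}{,}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\kap}{\kappa_\nu}
\newcommand{\Tstar}{\mathcal T_\nu^\star}
\newcommand{\ctri}{c_\triangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title{Two-Term Asymptotics for Bayesian Fixed-Confidence\\
Best-Arm Identification with Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian best-arm identification with Gaussian priors and rewards,
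an error budget $\delta$ and an abstention budget $\alpha$. The optimal expected
sample size was known to first order when $\alpha/\delta\to\infty$, and otherwise
only up to constant factors. We find its first two terms in both regimes.
Uniformly in the budgets, it equals
$\kap^2\Psi(\delta,\alpha)+O(\log\frac1\delta\log\frac1{\alpha+\delta})$, where
$\kap$ is the density of the top-two gap at zero and $\Psi$ is the value of a
Brownian testing problem that involves neither the prior nor the number of arms.
This gives the exact leading constant on every path of vanishing budgets,
including $\alpha=0$. When $\alpha/\delta$ is bounded, the second term is
$-\ctri\chi_\nu\log^2(1/\delta)$, where $\chi_\nu$ is the density of three-way
ties and $\ctri=\pi-4+\int_0^\pi\sqrt{\sin t}\,\dd t$. When
$\alpha/\delta\to\infty$, with $\alpha$ fixed or vanishing, the second term is a
positive multiple of $\log^{1/3}(\alpha/\delta)$, whose coefficient we identify.
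\end{abstract}

\section{Introduction}

In fixed-confidence best-arm identification (FC-BAI), a learner samples $K$ arms
until it can name the one with the largest mean at a prescribed level of
reliability \citep{EMM06,GK16}. The cost is driven by how close the leading arms
are. In the Bayesian version of \citet{JKY24}, the means come from a known prior,
and both the cost and the error probability $\delta$ are prior averages. The
learner may then give up on rare, nearly tied instances. \citet{HHT26b} also let
the learner abstain, with probability at most $\alpha$.

For Gaussian priors and rewards, \citet{HHT26b} proved that the optimal expected
sample size $\Tstar(\delta,\alpha)$ has order
$[1+\log((\alpha+\delta)/\delta)]/(\alpha+\delta)$, and they found its leading
constant when $\alpha/\delta\to\infty$. When $\alpha/\delta$ is bounded, as in the
original problem without abstention, their upper and lower bounds differ by a
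factor that depends on $K$ and the prior. Their results do not identify the
correction to the leading term in any regime. We ask: \emph{what is the exact cost
for an arbitrary pair of small budgets, and which instances determine the next term?}

\paragraph{Contributions.} We work in the model of \citet{HHT26b}.
\begin{enumerate}[leftmargin=*]
\item \textbf{The Leading Constant on Every Path.} For one universal function
$\Psi$, the ratio of $\Tstar(\delta,\alpha)$ to $\kap^2\Psi(\delta,\alpha)$ is
$1+O((\alpha+\delta)\log^2(\alpha+\delta))$, whatever the value of $\alpha/\delta$.
\item \textbf{The Second Term for Bounded Budget Ratios.} Three-way ties
contribute a term of order $\log^2(1/\delta)$ with a closed-form coefficient.
Without abstention,
\[
 \Tstar(\delta,0)=\frac{\Psi(1,0)\kap^2}{\delta}
 -(\ctri\chi_\nu+o(1))\log^2\frac1\delta,\qquad \ctri=1.5378\ldots
\]
\item \textbf{The Second Term When Abstention Dominates.} The learner must find
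out whether an instance is hard enough to be abandoned. We determine the cost of
doing so. For fixed $\alpha\in(0,1)$,
\[
 \Tstar(\delta,\alpha)=V_\nu(\alpha)\log\frac1\delta
 +(\gamma+o(1))W_\nu(\alpha)\log^{1/3}\frac1\delta .
\]
Here $V_\nu$ is the known first-order coefficient, $W_\nu$ is an explicit
integral, and $\gamma>0$ is universal. The expansion extends to vanishing $\alpha$.
\end{enumerate}

\subsection{Related Work}

\paragraph{Frequentist Fixed-Confidence BAI.}
We use the change-of-measure inequality of \citet{KCG16}, and the characteristic
time and optimal allocation of \citet{GK16}.

\paragraph{Bayesian BAI.}
\citet{JKY24} found the order $1/\delta$ up to a logarithm, which \citet{HHT26b}
removed. \citet{RP26} treat dependent priors and exponential families without
abstention, up to constant factors. They show that the confidence required at a
gap $x$ grows like the logarithm of $x^2$ over a squared critical gap. They also
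show that a gap density vanishing linearly at zero produces the order
$\log^2(1/\delta)$. The same mechanism, applied to the third-best arm, underlies
our second term for bounded ratios.

\paragraph{Abstention.}
The reject option goes back to \citet{Chow70}. \citet{HHT26a} study it under a
fixed budget, and we adopt their midpoint coordinates and their reduction to a
sign test. From \citet{HHT26b} we take geometric screening followed by
confirmation, and the comparison with a small cube of alternatives.

\paragraph{Connection to Sequential Sign Tests.}
Testing the sign of a Brownian drift is a classical problem
\citep{Chernoff61,Bather62,EV15}. For a single parameter, \citet{BY72} obtained
the first-order Bayes risk from a Wiener approximation, and \citet{Lai88,Lai97}
developed tests whose thresholds decrease with time. For two arms and no
abstention, our leading term is essentially the constrained form of that theory.
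What we add is the treatment of $K$ adaptively sampled arms with abstention, the
uniform remainder, and both second terms. Approaching a target sample size in a
few batches is an idea from multistage testing \citep{Lorden83,Bartroff04}.

\section{Problem Formulation and Preliminaries}

\subsection{Model and Bayesian Risk Constraints}

There are $K\ge2$ arms with independent means $\mu_i\sim\mathcal N(\nu_i,\sigma_0^2)$.
Let $f_i$ and $F_i$ be the prior density and distribution function of $\mu_i$.
Given $\mu$, the rewards are independent, and those of arm $i$ have law
$\mathcal N(\mu_i,1)$. A policy, possibly randomized, pulls arms adaptively. It
stops after $\tau$ pulls and outputs $D\in[K]\cup\{?\}$, where $?$ means
abstention. It \emph{errs} if $D$ is an arm other than the best one. We write
$\Pp_\mu$ for the law at an instance and $\Pp_\nu$ for its prior average. For
$\delta>0$ and $\alpha\ge0$,
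\[
 \Tstar(\delta,\alpha):=\inf\{\E_\nu[\tau]:\ \Pp_\nu(\text{error})\le\delta,\
 \Pp_\nu(D=?)\le\alpha\}.
\]
A \emph{path} is a sequence of budget pairs. Throughout,
\[
 \varepsilon:=\alpha+\delta,\qquad \Lambda:=\log\frac1\delta,\qquad
 L:=\log\frac\alpha\delta,\qquad
 \mathfrak r(\delta,\alpha):=\frac{1+\log(\varepsilon/\delta)}{\varepsilon},
\]
and $\|\cdot\|$ is the maximum norm. Constants $c,C>0$ may change from line to
line. They depend only on $K,\nu,\sigma_0$, on any assumed bound for
$\alpha/\delta$ or $\alpha$, and on their subscripts.

\subsection{Prior Mass near Ties and the Characteristic Time}

For an instance with best arm $b$, put $\Delta_i:=\mu_b-\mu_i$. Let $\Delta_{(k)}$
be the gap to the $k$-th best arm, and $\Gamma:=\Delta_{(2)}$. We set
$\Delta_{(k)}=\infty$ for $k>K$. The densities of two-way and three-way ties are
\[
 \kap:=\sum_{i,j}\int_\R f_if_j\prod_{l\ne i,j}F_l,\qquad
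 \chi_\nu:=\sum_{i,j,k}\int_\R f_if_jf_k\prod_{l\ne i,j,k}F_l,
\]
with sums over ordered tuples of distinct arms. For a vector $n$ of sample counts, let
\[
 Z(\mu,n):=\min_{i\ne b}\frac{\Delta_i^2}{2(1/n_b+1/n_i)},\qquad
 H(\mu):=\min\Big\{\sum_in_i:\ Z(\mu,n)\ge1\Big\}.
\]
This is the characteristic time; it is infinite when the best arm is tied. The
minimizer is known \citep[Theorem~5]{GK16}, and we use the Gaussian form given by
\citet{HHT26b}. If $z\in(0,\Gamma^2/2]$ solves
$\sum_{i\ne b}(z/(\Delta_i^2-z))^2=1$, then
\begin{equation}\label{eq:alloc}
 n_b^\star=\frac2z,\qquad n_i^\star=\frac2{\Delta_i^2-z}\quad(i\ne b),\qquad
 H=\min_{0<z'<\Gamma^2}\Big\{\frac2{z'}+\sum_{i\ne b}\frac2{\Delta_i^2-z'}\Big\}.
\end{equation}
Define $h_a$ by $\Pp_\nu(H>h_a)=a$, and let
$V_\nu(a):=\E_\nu[H\ind\{H\le h_a\}]=\int_a^1h_t\,\dd t$. We rely on the following
results.

\begin{lemma}[\citealp{HHT26b}]\label{lem:known}
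\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $8/\Gamma^2\le H\le4K/\Gamma^2$. The quantile $h_a$ is well defined, positive
and continuous on $(0,1)$. Both $a^2h_a$ and $aV_\nu(a)$ tend to $8\kap^2$ as
$a\downarrow0$.
\item $\Tstar\le C\mathfrak r$ for $\varepsilon\le1$, and $\Tstar\ge c\,\mathfrak r$
for all sufficiently small $\varepsilon$.
\item $\Tstar\sim V_\nu(\alpha)\Lambda$ as $\delta\downarrow0$ with $\alpha\in(0,1)$
fixed, and $\Tstar\sim8\kap^2L/\alpha$ when $\alpha\to0$ and $\alpha/\delta\to\infty$.
\end{enumerate}
\end{lemma}

We also need to describe the level set $\{H=h\}$. For $y\in\R^{K-1}$, let
$\psi_h(y)>\max y$ be the best mean that gives $H=h$ when the other means are $y$.
Let $\xi=\xi_b(y)$ be that instance, with the best arm in position $b$. Evaluating
$\Delta_i$ and $n_i^\star$ at $\xi$, put
\[
 k_h(y):=\sum_{i\ne b}\Delta_in_i^{\star2},\qquad
 w_i:=\frac{\Delta_in_i^{\star2}}{k_h(y)},\qquad
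 \theta_\xi(\mu):=\sum_{i\ne b}w_i(\mu_b-\mu_i-\Delta_i).
\]
The \emph{margin} of an instance with best arm $b$ is
$\theta(\mu):=\mu_b-\psi_h(\mu_{-b})$. It has the sign of $h-H(\mu)$, and
$\theta_\xi$ is its linearization at $\xi$. Finally,
\begin{equation}\label{eq:W}
 \overline W(h):=\sum_{b=1}^K\E_\nu\big[f_b(\psi_h(\mu_{-b}))\,k_h(\mu_{-b})^{1/3}\big],
 \qquad W_\nu(\alpha):=\overline W(h_\alpha).
\end{equation}

\subsection{Two Brownian Stopping Problems}

Under $\Pp_x$, let $X_t=xt+2B_t$, where $B$ is a standard Brownian motion. This is
what $t$ pulls, split evenly between two arms, reveal about their difference $x$.
Stopping times may use an independent random seed.

\paragraph{The Sign Problem.}
A \emph{test} $S$ is a stopping time $\sigma$ together with an answer
$d\in\{+,-,?\}$. It errs if $d$ is the sign opposite to that of $x$. Define
\[
 \Psi(\delta,\alpha):=\inf_S\Big\{\frac12\int_\R\E_x[\sigma]\,\dd x:\
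 \frac12\int_\R\Pp_x(\text{error})\,\dd x\le\delta,\
 \frac12\int_\R\Pp_x(d=?)\,\dd x\le\alpha\Big\}.
\]
The process $q^{-1}X_{q^2t}$ has drift $qx$ and the same variance as $X$. Hence
\begin{equation}\label{eq:homog}
 \Psi(\delta/q,\alpha/q)=q\,\Psi(\delta,\alpha),\qquad q>0.
\end{equation}

\paragraph{The Abandonment Problem.}
Now stopping means abandoning an experiment, which is the right action when $x<0$.
Time is charged only if the experiment is abandoned. For a stopping time
$\sigma\in[0,\infty]$, let
\[
 \mathcal L_\sigma(x):=\E_x\big[(\sigma+x^+)\ind\{\sigma<\infty\}
   +x^-\ind\{\sigma=\infty\}\big],\qquad
 \gamma_A:=\inf_\sigma\int_{-A}^A\mathcal L_\sigma,\qquad
 \gamma:=\sup_{A>0}\gamma_A.
\]
Lemma~\ref{lem:gamma} shows that $0<\gamma<\infty$.

\section{Algorithms and Upper Bounds}

Our algorithms control a penalized cost, and convex duality turns this into a
bound on $\Tstar$. They use real-valued sample sizes. Joining the partial sums of
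an arm by independent Brownian bridges gives a Brownian motion with drift $\mu_i$.
Reading it up to time $t$ takes at most $t+1$ pulls. This convention therefore
costs at most $K$ pulls in total, which all our remainders absorb.

\subsection{\textsc{Screen-and-Test}}\label{sec:ST}

Given prices $0\le\lambda'\le\lambda$, the \emph{risk} of a policy $\pi$ is
\[
 r_\pi(\mu):=\E_\mu[\tau]+\lambda\Pp_\mu(\text{error})+\lambda'\Pp_\mu(D=?).
\]
The risk $r_S(x)$ of a test is defined in the same way. Put
\[
 R_\nu:=\inf_\pi\E_\nu[r_\pi(\mu)],\qquad
 \rho:=\inf_S\frac12\int_\R r_S(x)\,\dd x.
\]
Fix a test $S^\circ$ whose risk $r$ is even and satisfies
$\int_0^\infty r\le\rho+1$. Evenness is obtained by multiplying both the path and
the answer by one fair random sign.

\paragraph{Screening Phase.}
The routine \textsc{Screen}$(\beta)$ has stages
$j=0,\ldots,\lceil\log_2(1/\varepsilon)\rceil$, with $d_j:=2^{-j}$. Stage $j$ takes
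$\beta/d_j^2$ fresh observations of every arm and forms their means $\hat\mu$. The
routine succeeds, and ends, as soon as $\Delta_{(3)}(\hat\mu)>d_j$.

\paragraph{Testing Phase.}
\textsc{Screen-and-Test} runs \textsc{Screen}$(40\Lambda)$ and abstains if it
fails. Otherwise it applies $S^\circ$ to fresh observations of the two empirical
leaders and follows the answer.

\paragraph{A Preliminary Step for Three-Way Ties.}
For $K\ge3$, describe the top three arms by a \emph{width} and a \emph{shape},
\begin{equation}\label{eq:shape}
 \ell:=2\Delta_{(3)}-\Gamma,\qquad v:=\Gamma/\ell\in(0,1),
\end{equation}
and let $u(\ell):=\log(\lambda\ell^2)$ and $\ell_-:=\delta e^{\sqrt\Lambda}$.
To reach the second term for bounded ratios, we fix $\eta\in(0,1)$ and first run
\textsc{Screen}$(\sqrt\Lambda)$. Suppose that it succeeds with $v(\hat\mu)\ge\eta$
and $\ell(\hat\mu)\ge\ell_-$. With $\hat u:=u(\ell(\hat\mu))$, take
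$(1+\Lambda^{-1/10})\hat u\,n_i^\star(\hat\mu)$ fresh observations of each arm $i$.
Recommend the leader of $\hat\mu$ if, in this batch, it beats every other arm by
$\sqrt{2\hat u}$ standard deviations. In all other cases, start
\textsc{Screen-and-Test} afresh.

\subsection{\textsc{Screen-Monitor-Confirm}}\label{sec:SMC}

This policy is meant for large $L$, and it aims to abstain when $H>h$. Its inputs
are $h$, numbers $A,A'\ge1$, and an abandonment rule
$\sigma\in[0,A']\cup\{\infty\}$. Put
\[
 g:=h^{-1/2},\qquad s:=gL^{-1/3},\qquad \beta:=\log(K/\delta).
\]
The letter $m$ denotes the current vector of posterior means.

\paragraph{Screening Phase.}
Here let $d_j:=2^jAs$ and $t_j:=d_j^{-3/2}s^{-1/2}$, and let $J$ be the least index
with $d_J\ge1$. For $j=J,\ldots,0$, bring every arm to $t_j$ observations. Abstain
if $\theta(m)<-d_j$, and go to confirmation if $\theta(m)>d_j$. If neither happens
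by the end of stage $0$, call the run \emph{borderline} and go to confirmation.
Let $m^0$ be the posterior mean on leaving the screen, and $b$ its leader.

\paragraph{Confirmation Phase.}
There are three batches, with fractions and tolerances
\[
 (\varphi_1,\varphi_2,\varphi_3):=(\tfrac12,\ 1-L^{-0.45},\ 1+L^{-0.7}),\qquad
 (e_1,e_2,e_3):=(L^{-0.05},\ L^{-0.47},\ L^{-0.71}).
\]
Batch $q$ brings the number of post-screening observations of arm $i$ to
$T_{q,i}:=\varphi_q\beta\,n_i^\star(m^{q-1})$. Call the resulting posterior mean
$m^q$. If some gap $m_b-m_i$ changes by more than a fraction $e_q$ during batch
$q$, the policy \emph{aborts} and abstains. If there is no abort, it recommends $b$.

\paragraph{Monitoring.}
On a borderline run, put $y:=m^0_{-b}$, $\xi:=\xi_b(y)$ and $a:=(Lk_h(y))^{-1/3}$.
The first batch begins by sampling arm $b$ at rate $1/2$ and each other arm $i$ at
rate $w_i/2$. If $\Sigma_i$ is the fresh reward sum of arm $i$, then given $\mu$,
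\[
 X_t:=2\Sigma_b(t/2)-2\sum_{i\ne b}\Sigma_i(w_it/2)-t\sum_{i\ne b}w_i\Delta_i(\xi)
\]
has law $\Pp_x$ with $x=\theta_\xi(\mu)$. Apply $\sigma$ to the process
$aX_{t/a^2}$. If $\sigma<\infty$, abstain after these $\sigma/a^2$ observations.
Otherwise complete the batch. The monitoring observations are thus wasted only if
the policy abstains.

\subsection{Upper Bounds}

\begin{theorem}[Achievability]\label{thm:upper}
Let $\ctri:=\pi-4+\int_0^\pi\sqrt{\sin t}\,\dd t$.
\begin{enumerate}[label=(\roman*)]
\item (\textbf{Uniform upper bound}) Whenever $\varepsilon\le1/2$,
\[
 \Tstar(\delta,\alpha)\le\kap^2\Psi(\delta,\alpha)+C\Lambda\log(1/\varepsilon).
\]
For $K=2$, the factor $\log(1/\varepsilon)$ can be omitted.
\item (\textbf{Bounded budget ratio}) Along every path with $\delta\to0$ and
$\alpha/\delta$ bounded,
\[
 \Tstar(\delta,\alpha)\le\kap^2\Psi(\delta,\alpha)-(\ctri\chi_\nu+o(1))\Lambda^2.
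\]
\item (\textbf{Dominant abstention}) Along every path with $\alpha/\delta\to\infty$
and $\sup\alpha<1$,
\[
 \Tstar(\delta,\alpha)\le V_\nu(\alpha)L+(\gamma+o(1))W_\nu(\alpha)L^{1/3}.
\]
\end{enumerate}
\end{theorem}

\emph{Proof Sketch.}
Reducing to two arms costs about $\Lambda/\Delta_{(3)}^2$, and the density of
$\Delta_{(3)}$ vanishes linearly at zero. This gives (i). For (ii), the preliminary
step resolves three-way ties at the cost $u(\ell)H(\mu)$, and every scale of $\ell$
between $\delta$ and $1$ contributes. For (iii), instances with margin of order
$x$ have prior mass of order $x$. Classifying one costs $x^{-2}$ observations,
while misclassifying it costs $Lx/g^3$. The two costs balance at $x=s$.
Appendices~\ref{app:upper12} and~\ref{app:upper3} contain the proofs, and
Appendix~\ref{app:finish} completes (iii).

\section{Lower Bounds}

No adaptive policy improves on any of these bounds.

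\begin{theorem}[Impossibility]\label{thm:lower}
Under the respective hypotheses of Theorem~\ref{thm:upper}:
\begin{enumerate}[label=(\roman*)]
\item (\textbf{Uniform lower bound})
$\Tstar(\delta,\alpha)\ge\kap^2\Psi(\delta,\alpha)-C\Lambda\log(1/\varepsilon)$,
and for $K=2$ the factor $\log(1/\varepsilon)$ can be omitted.
\item (\textbf{Bounded budget ratio})
$\Tstar(\delta,\alpha)\ge\kap^2\Psi(\delta,\alpha)-(\ctri\chi_\nu+o(1))\Lambda^2$.
\item (\textbf{Dominant abstention})
$\Tstar(\delta,\alpha)\ge V_\nu(\alpha)L+(\gamma+o(1))W_\nu(\alpha)L^{1/3}$.
\end{enumerate}
\end{theorem}

\emph{Proof Sketch.}
Along a line on which the top two means move in opposite directions, a policy is a
sign test. Lemma~\ref{lem:trunc} measures how much easier the sign problem becomes
when the line is cut short by the third arm, and this gives (i). For (ii), we add
a local change of measure on the instances with three close leaders. For (iii),
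the posterior shows that recommending costs $LH(\mu)$ on average, up to a
negligible term. What remains is the abandonment problem, posed along lines that
cross $\{H=h_\alpha\}$. See Appendix~\ref{app:lower}.

\begin{corollary}[Two-Term Expansions]\label{cor:main}
Parts (ii) and (iii) of Theorem~\ref{thm:upper} hold with equality. Moreover:
\begin{enumerate}[label=(\roman*)]
\item (\textbf{Every path}) $\Psi\asymp\mathfrak r$, and for $\varepsilon\le1/2$,
\[
 \Tstar(\delta,\alpha)=\kap^2\Psi(\delta,\alpha)
 \big[1+O\big(\varepsilon\log^2(1/\varepsilon)\big)\big].
\]
\item (\textbf{Large ratios}) As $\alpha/\delta\to\infty$,
$\ \alpha\Psi(\delta,\alpha)=8L+(\gamma+o(1))(16L)^{1/3}$.
\item (\textbf{Power paths}) For fixed $p\in(0,1)$, as $\delta\downarrow0$,
\[
 \Tstar(\delta,\delta^p)=\kap^2\delta^{-p}
 \big[8(1-p)\Lambda+(\gamma+o(1))(16(1-p)\Lambda)^{1/3}\big].
\]
\end{enumerate}
\end{corollary}

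For $K\ge3$ we have $\chi_\nu>0$. The uniform remainder in
Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore has the exact order when
$\alpha/\delta$ is bounded.

\section{Conclusion}

For vanishing budgets, two-way ties determine the leading cost through a single
Brownian sign problem. The next term comes from three-way ties when $\alpha/\delta$
is bounded, and from the boundary of the abstention region when
$\alpha/\delta\to\infty$. We characterize $\Psi$ and $\gamma$ as values of
one-dimensional stopping problems, but we have no closed form for either. Our
algorithms are designed for the asymptotic analysis, and the passage to exact
budgets uses duality. Calibrating them at moderate budgets remains open.

\appendix

\section{Geometry of the Prior and the Characteristic Time}

\subsection{Stability of the Characteristic Time}

\begin{lemma}[Relative Perturbations]\label{lem:stable}
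Let $\Delta_i'=(1+x_i)\Delta_i$ for $i\ne b$, where $\|x\|\le1/2$. Then every
$n_i^\star$, including $n_b^\star$, changes by a factor between $e^{-12\|x\|}$ and
$e^{12\|x\|}$. Moreover, $\partial H/\partial\Delta_i=-\Delta_in_i^{\star2}$ and
\[
 \Big|H(\Delta')-H(\Delta)+\sum_{i\ne b}\Delta_i^2n_i^{\star2}x_i\Big|
 \le CH(\Delta)\|x\|^2.
\]
\end{lemma}

\begin{proof}
The root $z$ is smooth, increasing in each gap, and homogeneous of degree two.
Hence $\log z$ is $2$-Lipschitz in $(\log\Delta_i)_i$. Since $z\le\Delta_i^2/2$, the
function $\log(\Delta_i^2-z)$ is $6$-Lipschitz. This proves the first claim.
The envelope theorem applied to \eqref{eq:alloc} gives the derivative, and Euler's
identity gives $\sum_{i\ne b}\Delta_i^2n_i^{\star2}=2H$. Along the segment from
$\Delta$ to $\Delta'$, each partial derivative changes by a factor $1+O(\|x\|)$.
Integrating along the segment proves the last claim.
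\end{proof}

\begin{lemma}[Averaging over a Posterior]\label{lem:post}
Let $\mu_i\sim\mathcal N(m_i,1/n_i)$ be independent, and suppose that
$Z:=Z(m,n)\ge1$. There is an event $\mathcal G$ on which $H(\mu)\le4H(m)$, with
\[
 \Pp(\mathcal G^c)\le2Ke^{-Z/4},\qquad
 \E[H(\mu)\ind_{\mathcal G}]=(1+O(1/Z))H(m).
\]
\end{lemma}

\begin{proof}
Let $b$ be the leader of $m$, and write $\mu_b-\mu_i=(1+x_i)(m_b-m_i)$. The vector
$x$ is centered Gaussian with variances at most $1/(2Z)$. Take
$\mathcal G=\{\|x\|\le1/2\}$ and apply Lemma~\ref{lem:stable}. The linear term has
mean zero on $\mathcal G$ by symmetry.
\end{proof}

\begin{lemma}[The Level Set]\label{lem:level}
Let $g=h^{-1/2}$ be bounded above, and put $\widetilde H:=H\wedge8Kh$.
\begin{enumerate}[label=(\alph*)]
\item We have $\sqrt8g\le\psi_h(y)-\max y\le2\sqrt Kg$ and $k_h\asymp g^{-3}$. The
margin $\theta$ is $2$-Lipschitz. At $\xi=\xi_b(y)$, we have $w_i\le Cg^2n_i^\star$
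and $1\le Cg^2n_b^\star$.
\item For every $\mu$,
\begin{equation}\label{eq:taylor}
 |h-\widetilde H(\mu)-k_h(y)\theta_\xi(\mu)|\le Cg^{-4}\|\mu-\xi\|^2,\qquad
 |h-\widetilde H(\mu)|\le Cg^{-3}|\theta(\mu)|.
\end{equation}
\item We have $\E_\nu[\widetilde H]\le C/g$ and $\overline W(h)\asymp1/g$. Also,
$\overline W(h')/\overline W(h)\to1$ uniformly as $h'/h\to1$, and
$\alpha W_\nu(\alpha)\to16^{1/3}\kap^2$ as $\alpha\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound is Lemma~\ref{lem:known}(a). The bounds on $k_h$, $w_i$ and
$n_b^\star$ follow from $2/\Delta_i^2\le n_i^\star\le4/\Delta_i^2$ and
$n_b^\star\ge4/\Gamma^2$. The function $\psi_h$ is symmetric and nondecreasing, and
it commutes with common shifts of the coordinates. It is therefore $1$-Lipschitz.
Sorting is also $1$-Lipschitz, which gives the claim for $\theta$.

(b) For $\|\mu-\xi\|\le cg$ with $c$ small, the first bound is
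Lemma~\ref{lem:stable}. Otherwise each term on its left is at most
$Cg^{-4}\|\mu-\xi\|^2$. The second bound is trivial for $|\theta(\mu)|>g$. In the
other case it follows from the first, with $b$ the best arm of $\mu$ and
$y=\mu_{-b}$.

(c) The first claim follows from $H\le4K/\Gamma^2$ and the bounded density of
$\Gamma$. The second follows from (a). Since $\partial_h\psi_h=-1/k_h$, we have
$\psi_{h'}-\psi_h=o(g)$ uniformly as $h'/h\to1$. Then $k_{h'}/k_h\to1$ uniformly by
Lemma~\ref{lem:stable}, and the third claim follows because $f_b$ is Lipschitz.

Now let $\alpha\downarrow0$ and $h=h_\alpha$, and fix $y$ with distinct
coordinates. Only the smallest gap $\Gamma$ of $\xi$ tends to zero. By
\eqref{eq:alloc}, $h\Gamma^2\to8$ and $k_h\Gamma^3\to16$, so
$\Gamma\sim\alpha/\kap$. Dominated convergence in \eqref{eq:W} and the identity
$\sum_b\E_\nu[f_b(\max\mu_{-b})]=\kap$ give the limit.
\end{proof}

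\subsection{Two-Way and Three-Way Ties}

\paragraph{Densities.}
If $\Delta_{(k)}=y$, then $k-2$ other means lie in a given interval of length $y$.
Hence $\Delta_{(k)}$ has density at most $C\min\{1,y^{k-2}\}$. For $K\ge3$, the
density of $(\Gamma,\Delta_{(3)})$ at $0<x<y$ is
\[
 \sum_{i,j,k}\int_\R f_i(t)f_j(t-x)f_k(t-y)\prod_{l\ne i,j,k}F_l(t-y)\,\dd t.
\]
It is bounded and tends to $\chi_\nu$ at the origin. So the pair $(v,\ell)$ in
\eqref{eq:shape} has density at most $C\ell$, and this density is
$(\chi_\nu/2+o(1))\ell$ as $\ell\downarrow0$. For $K=2$ we set $\ell=\infty$ and $v=0$.

\paragraph{Lines Through a Tie.}
A \emph{tie} $\omega$ consists of a pair $i<j$, a level $t$, and means $y_l<t$ for
the other arms. Let $\mu(\omega,x)$ have coordinates $\mu_i=t+x/2$, $\mu_j=t-x/2$
and $\mu_l=y_l$. Its best arm is $i$ for all $x>0$ and $j$ for all $x<0$. The arms
$i,j$ are the top two exactly when $|x|<\ell(\omega):=2(t-\max_ly_l)$. In that case
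the instance has width $\ell(\omega)$ and shape $|x|/\ell(\omega)$.

Give ties the measure $Q(\dd\omega):=2f_i(t)f_j(t)\prod_lf_l(y_l)\,\dd t\,\dd y$,
whose total mass is $\kap$. A change of variables gives, for $\phi\ge0$ and
$0<\eta\le1$,
\begin{equation}\label{eq:lines}
 \E_\nu[\phi\,\ind\{v<\eta\}]=\int Q(\dd\omega)\,\frac12\int_{|x|<\eta\ell(\omega)}
 \phi(\mu(\omega,x))\,G_\omega(x)\,\dd x,
\end{equation}
where $G_\omega(x):=\exp\{(2(\nu_i-\nu_j)x-x^2)/(4\sigma_0^2)\}$. For $K\ge3$, the
width has a bounded density under $Q$, which tends to $\chi_\nu/2$ at zero.

Let $H_3(x,y)$ be the characteristic time of three arms with gaps $x,y$. Without
arguments, $H_3$ means $H_3(\Gamma,\Delta_{(3)})$. Put
$I(\eta):=\int_\eta^1H_3(v,\frac{1+v}2)\,\dd v$.

\begin{lemma}[Integrals over Three-Way Ties]\label{lem:triple}
Let $K\ge3$, $\lambda\asymp\delta^{-2}$ and
$\mathcal W:=\{\ell_-\le\ell\le1/\Lambda\}$. For fixed $\eta\in(0,1)$, as
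$\delta\to0$,
\begin{equation}\label{eq:window}
 \int_{\mathcal W}\frac{u(\ell)}\ell\,\dd Q\sim\frac{\chi_\nu}2\Lambda^2,\qquad
 \E_\nu\big[u(\ell)H_3\ind\{v\ge\eta\}\ind_{\mathcal W}\big]
 \sim\frac{\chi_\nu}2I(\eta)\Lambda^2.
\end{equation}
The second relation also holds with $H$ in place of $H_3$ and
$\{\ell\ge\ell_-/2\}$ in place of $\mathcal W$. Finally,
\begin{equation}\label{eq:ctri}
 \lim_{\eta\downarrow0}\tfrac12\big[I(\eta)-8/\eta\big]=-\ctri.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: The Integrals.}
We have $u(\ell)=2\log(\ell/\delta)+O(1)$ and
$\int_{\ell_-}^{1/\Lambda}2\log(\ell/\delta)\,\dd\ell/\ell\sim\Lambda^2$. Since
$H_3=\ell^{-2}H_3(v,\frac{1+v}2)$, the densities above give \eqref{eq:window}.
Enlarging $\mathcal W$ adds $O_\eta(\Lambda\log\Lambda)$, for $H$ as well as for
$H_3$. Inserting the three-arm root in \eqref{eq:alloc} gives
$0\le H-H_3\le4K\Delta_{(4)}^{-2}$. This bound is integrable, so passing to $H$ on
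$\mathcal W$ adds $O(\Lambda)$.

\step{Step 2: The Constant.}
Substitute $q=2v/(1+v)$, and let $q_0=2\eta/(1+\eta)$. Then
\[
 \tfrac12[I(\eta)-8/\eta]=\int_{q_0}^1H_3(q,1)\,\dd q-8/q_0+4.
\]
Solve the equation for $z$ by writing $z/(q^2-z)=\cos t$ and $z/(1-z)=\sin t$,
with $0<t\le\pi/4$. Put $P=\cos t+\sin t$. Using
$(1+\cos t)(1+\sin t)=(1+P)^2/2$, we obtain
\[
 q^2=\frac{(1+\cos t)\sin t}{(1+\sin t)\cos t},\qquad
 qH_3(q,1)=\frac{2(1+P)^2}{\sqrt{\sin2t}},\qquad
 \frac{\dd q}q=\frac{2-P}{\sin2t}\,\dd t.
\]
Since $P^2=1+\sin2t$, this gives
$H_3\,\dd q=(4+4P-2P\sin2t)(\sin2t)^{-3/2}\dd t$. With $Y=\cos t_0-\sin t_0$, the
integral from $t_0$ to $\pi/4$ equals
\[
 \frac{4\cos2t_0+4Y}{\sqrt{\sin2t_0}}
 -2\int_{2t_0}^{\pi/2}\sqrt{\sin t}\,\dd t-2\arcsin Y.
\]
As $q_0^2=2t_0(1+O(t_0))$, the first term is $8/q_0+o(1)$. Letting
$t_0\downarrow0$ proves \eqref{eq:ctri}.
\end{proof}

\section{The Brownian Problems}

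\subsection{Truncating the Sign Problem}

\begin{lemma}[Removing Large Drifts]\label{lem:guard}
For $y>0$ and $u\ge1$, there is a symmetric procedure $\textsc{Guard}(y,u)$ that
either answers with a sign or passes, and has the following properties. Integrated
over $x\in\R$, its expected duration is at most $Cu/y$, and its error probability
is at most $Cye^{-2u}$. For $|x|\ge y$, it passes with probability at most
$e^{-2ux^2/y^2}$.
\end{lemma}

\begin{proof}
For $j\ge0$, let $d_j=2^{j-1}y$ and $t_j=16(u+j)/d_j^2$, so that $t_j\downarrow0$.
Say that $t_j$ \emph{fires} if $|X_{t_j}|\ge d_jt_j$. By Borel--Cantelli, only
finitely many times fire. Answer with the sign of $X$ at the earliest one. If
there is none, pass at $t_0$.

For $x>0$, the error probability is at most
$\sum_j\exp\{-2(u+j)-t_jd_jx/4\}$. Its integral is at most $Cye^{-2u}$. For
$|x|\ge2d_j$, the time $t_j$ fails to fire with probability at most
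$\exp\{-(u+j)x^2/(2d_j^2)\}$. The case $j=0$ is the bound on passing. The duration
equals $t_j$ only if $t_{j+1}$ fails to fire. Its integral is therefore at most
$C\sum_jt_jd_{j+1}\le Cu/y$.
\end{proof}

Run $\textsc{Guard}(c\varepsilon,1+\log(\varepsilon/\delta))$ with $c$ small. After
a pass, guess with probability $\delta/\varepsilon$ and abstain otherwise. This
test meets both budgets, so
\begin{equation}\label{eq:Psiupper}
 \Psi\le C\mathfrak r.
\end{equation}

The next lemma drives parts (i) and (ii) of both theorems. Its weight
$2\Phi(px)$, where $\Phi$ is the standard normal distribution function, will match
the linear part of $G_\omega$. A crude bound on that part would lose a term of
order $\Lambda^2$.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $0\le\lambda'\le\lambda$, $0<y\le1$, $u\ge\max\{1,\log(\lambda y^2)\}$ and
$|p|\le C$.
\begin{enumerate}[label=(\alph*)]
\item Every test $S$ satisfies
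$\displaystyle\rho\le\int_{-y}^y\Phi(px)r_S(x)\,\dd x+Cu/y$.
\item For each $\zeta\in(0,1)$ there are $M$ and $u_0$ such that, if $u\ge u_0$,
every test $S$ satisfies
\[
 \rho\le\int_{-y}^y\Phi(px)r_S(x)\,\dd x+\zeta\int_{y<|x|<My}r_S(x)\,\dd x
 +(8+\zeta)\frac uy.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $\lambda=0$ then $\rho=0$, so assume $\lambda>0$. We extend $S$ to a test that
is good on the whole line. In (a), take $M=1$. Let $\mathcal I(S)$ denote the
integral terms of the claimed inequality.

\step{Step 1: Bound the Risk of $S$.}
An immediate guess has $\mathcal I\le CM\lambda y$, so it suffices to treat tests
that satisfy this bound. Force $S$ to guess at time $\lambda e^u$ if it has not
stopped. By Markov's inequality, its risk grows by a factor of at most $1+e^{-u}$.
Thus $\mathcal I$ grows by at most $CM/y$, and now $r_S\le2e^{2u}/y^2$ everywhere.

\step{Step 2: Orient the Test.}
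Observe a fresh increment for time $4p^2$, and let $o$ be its sign times the sign
of $p$. For $p=0$, let $o$ be a fair random sign. Then $\Pp_x(o=+)=\Phi(px)$. Run
$S$ on $o$ times a fresh path, and multiply its answer by $o$. The resulting test
$S'$ has risk $\Phi(px)r_S(x)+\Phi(-px)r_S(-x)+4p^2$. For every even weight
$P\ge0$,
\[
 \frac12\int Pr_{S'}=\int P(x)\big[\Phi(px)r_S(x)+2p^2\big]\dd x.
\]

\step{Step 3: Prove (a).}
Run $\textsc{Guard}(My,u)$, and run $S'$ if it passes. The guard contributes at
most $Cu/(My)+CM/y$ to the integrated risk. The risk incurred after it is at most
$Ce^{2u}/y^2$, and the pass probability integrates to at most $CMye^{-2u}$ over
$|x|\ge My$. These drifts therefore add at most $CM/y$. For $M=1$, Step~2 now
gives (a).

\step{Step 4: Prove (b).}
Fix a small $\zeta'>0$, and insert one more step between the guard and $S'$.
Estimate the drift by $\hat x$ from a fresh period of length $\sqrt u/y^2$. If
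$|\hat x|\ge(1-\zeta')y$, observe a further period of length
$t=8(1+\zeta')u/\hat x^2$. Answer with the sign of this last increment if its size
exceeds $\sqrt{8ut}$. In all other cases, pass to $S'$.

Step~3 still bounds the contribution of $|x|\ge My$. The new answer is wrong with
probability at most $e^{-u}$, which adds at most $M/y$. The error $(\hat x-x)/y$
has variance $4/\sqrt u$. Hence, as $u\to\infty$, the new step answers with
probability tending to one, uniformly over $y\le|x|\le My$. By bounded
convergence, its expected duration integrated over $0<x<My$ is at most
\[
 \Big(\frac{8(1+\zeta')}{1-\zeta'}+o(1)\Big)\frac uy.
\]
All pass probabilities are even in $x$, so Step~2 applies. Choose $M$ large and
$\zeta'$ small, and then choose $u_0$ large.
\end{proof}

\subsection{The Abandonment Constant}

\begin{lemma}\label{lem:gamma}
We have $0<\gamma<\infty$. The infimum defining $\gamma_A$ may be restricted to
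$\sigma\in[0,A]\cup\{\infty\}$. If the losses $x^\pm$ are replaced by
$a^{-3}x^\pm$, the optimal integral over $[-Aa,Aa]$ is $\gamma_A/a$.
\end{lemma}

\begin{proof}
Replacing a value $\sigma>A$ by $\infty$ does not increase the loss on $[-A,A]$.
The last claim follows by passing to $aX_{t/a^2}$, which has drift $x/a$. For
$0<x<1$, the Neyman--Pearson lemma gives
\[
 \mathcal L_\sigma(x)+\mathcal L_\sigma(-x)
 \ge x[\Pp_x(\sigma\le1)+\Pp_{-x}(\sigma>1)]\ge2x\Phi(-x/2).
\]
Hence $\gamma>0$.

For finiteness, let $d_j=2^j$ and $t_j=d_j^{-3/2}$ for $0\le j\le J$, where
$d_J\ge A$. Stop at the earliest $t_j$ with $X_{t_j}\le-d_jt_j$. The loss is at
most $2$ on $[-2,0]$. For $x>0$, it is at most
$(1+x)\sum_je^{-\sqrt{d_j}/8-t_jx^2/8}$. For $2d_j\le-x<4d_j$, it is at most
$t_j+4d_je^{-\sqrt{d_j}/8}$. The integrals of these bounds are bounded
independently of $J$.
\end{proof}

\section{From Budgets to Prices}\label{app:dual}

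Let $\varepsilon\le1/2$. Call a pair of prices \emph{admissible} if
\[
 0\le\lambda'\le\lambda\le C\delta^{-2},\qquad\lambda'\le C\Lambda/\varepsilon^2.
\]
Call it \emph{balanced} if, in addition, $\varepsilon\le C\delta$ and
$\lambda'\ge c\delta^{-2}$.

\begin{lemma}[Duality]\label{lem:dual}
There are admissible prices with $\Tstar-\kap^2\Psi\le R_\nu-\kap\rho$, and
admissible prices with $\Tstar-\kap^2\Psi\ge R_\nu-\kap\rho$. If $\alpha/\delta$ is
bounded and $\delta$ is small, the first pair is balanced. So is the second,
provided that $\Psi\ge c\,\mathfrak r$.
\end{lemma}

\begin{proof}
Let $(F,F^*)$ be either $(\Tstar,R_\nu)$ or $(\kap^2\Psi,\kap\rho)$. By
\eqref{eq:homog}, $\kap^2\Psi$ is the value of the sign problem with all three
integrals multiplied by $\kap$. In both cases, therefore,
$F\ge F^*-\lambda\delta-\lambda'\alpha$ for all prices. It suffices to find, for
each $F$, prices that give equality.

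The function $F$ is finite and nonincreasing, and randomization makes it convex.
Turning some abstentions into guesses gives
$F(\delta+t,\alpha-t)\le F(\delta,\alpha)$ for $0\le t\le\alpha$. If $\alpha>0$,
let $-(\lambda,\lambda')$ be a subgradient of $F$. The last inequality forces
$\lambda'\le\lambda$. If $\alpha=0$, let $-\lambda$ be a subgradient of
$F(\cdot,0)$, put $\lambda'=\lambda$, and use
$F(\delta',\alpha')\ge F(\delta'+\alpha',0)$. In either case,
\begin{equation}\label{eq:subgrad}
 F(\delta',\alpha')+\lambda\delta'+\lambda'\alpha'
 \ge F(\delta,\alpha)+\lambda\delta+\lambda'\alpha
 \qquad(\delta'>0,\ \alpha'\ge0).
\end{equation}
The infimum of the left side is $F^*$, so these prices give equality.

Take $(\delta',\alpha')=(\delta/2,\alpha/2)$ in \eqref{eq:subgrad}.
Lemma~\ref{lem:known}(b) and \eqref{eq:Psiupper} give
\[
 \lambda'\varepsilon\le\lambda\delta+\lambda'\alpha\le C\mathfrak r
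 \le C\min\{1/\delta,\Lambda/\varepsilon\},
\]
so the prices are admissible. Suppose finally that $\alpha/\delta$ is bounded and
$F\ge c\,\mathfrak r$. For a large constant $M$ we have
$F(\delta,M\delta)\le F(\delta,\alpha)/2$. Then \eqref{eq:subgrad} gives
$\lambda'M\delta\ge c/\delta$.
\end{proof}

We will also use the following consequence of \citet[Lemma~1]{KCG16}. If $N_i$
counts the pulls of arm $i$ and the event $E$ is determined at the stopping time,
then
\begin{equation}\label{eq:com}
 \sum_i\E_\mu[N_i]\frac{(\mu_i-\mu_i')^2}2
 \ge\Pp_\mu(E)\log\frac1{\Pp_{\mu'}(E)}-\log2.
\end{equation}
For tests, Girsanov's theorem gives the same inequality with left side
$\E_x[\sigma](x-x')^2/8$.

\section{Upper Bounds for \textsc{Screen-and-Test}}\label{app:upper12}

Recall the risk $r$ of $S^\circ$, and write $\bar r(y):=\int_y^\infty r$.

\begin{lemma}[Tail of the Risk]\label{lem:tail}
For admissible prices, $\rho\le C\Lambda/\varepsilon$ and
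$\bar r(y)\le C\Lambda/(y\vee\varepsilon)$ for $0\le y\le1$. For balanced prices
and fixed $\eta>0$, we have $\bar r(y)\ge(8-o(1))u(y)/y$ as $\delta\to0$, uniformly
over $\eta\ell_-\le y\le1$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:trunc}(a) with $p=0$ and $u=C\Lambda$. Applied to immediate
abstention with $y=\varepsilon$, it gives $\rho\le C\Lambda/\varepsilon$. Applied to
$S^\circ$, it gives $\bar r(y)\le1+C\Lambda/y$. Together with
$\bar r\le\rho+1$, this proves the upper bound.

For the lower bound, write $u=u(y)$, and note that $u\ge\sqrt\Lambda$ for small
$\delta$. Since $\bar r(y/\Lambda)\le C\Lambda^2/y$, some
$x_0\in[y/\Lambda,2y/\Lambda]$ has $r(x_0)\le C\Lambda^3/y^2$. Thus
$\Pp_{-x_0}(d=+)\le C\Lambda^3e^{-u}$. Let $x\ge y$. Either $r(x)\ge8u/x^2$, or
$\Pp_x(d\ne+)\le r(x)/\lambda'\le Cue^{-u}$. In the second case, \eqref{eq:com}
gives $\E_x[\sigma]\ge(8-o(1))u/(x+x_0)^2$. So $r(x)\ge(8-o(1))u/x^2$ for all
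$x\ge y$, and we integrate.
\end{proof}

\begin{proposition}\label{prop:upper}
For admissible prices, $R_\nu\le\kap\rho+C\Lambda\log(1/\varepsilon)$, and the
remainder is $C\Lambda$ when $K=2$. For balanced prices,
$R_\nu\le\kap\rho-(\ctri\chi_\nu+o(1))\Lambda^2$ as $\delta\to0$.
\end{proposition}

\begin{proof}
\textbf{Step 1: The Risk at a Fixed Instance.}
Call a stage of \textsc{Screen}$(40\Lambda)$ accurate if
$\|\hat\mu-\mu\|\le d_j/2$. Some stage is inaccurate with probability at most
$C\Lambda\delta^5$. On that event, the conditional risk is at most
$C\Lambda\delta^{-2}+\sum_{i<j}r(\mu_i-\mu_j)$. The prior mean of the sum is at
most $C(\rho+1)$, so this event contributes $O(1)$.

Suppose that all stages are accurate. At a successful stage, the best arm is one
of the two leaders. A failure at stage $j$ implies $\Delta_{(3)}\le2d_j$. So the
screening pulls and a possible abstention after the screen cost at most
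$C\Lambda[1+(\Delta_{(3)}\vee\varepsilon)^{-2}]$. The test adds at most
$\sum_{k=2}^Kr(\Delta_{(k)})$.

Put $r_3(y):=r(y)+C\Lambda(y\vee\varepsilon)^{-2}$. Lemma~\ref{lem:tail} and
Tonelli's theorem give, for $\varepsilon\le y\le1$,
\begin{equation}\label{eq:moments}
 \int_0^\infty(x^2\wedge1)r_3(x)\,\dd x\le C\Lambda,\qquad
 \int_0^yx\,r_3(x)\,\dd x\le C\Lambda\Big(1+\log\frac y\varepsilon\Big).
\end{equation}
The first bound covers the terms with $k\ge4$. Hence \textsc{Screen-and-Test} has
risk
\begin{equation}\label{eq:STrisk}
 r_{\mathrm{ST}}(\mu)\le r(\Gamma)+r_3(\Delta_{(3)})+r_4(\mu),\qquad
 r_4\ge0,\quad\E_\nu[r_4]\le C\Lambda,
\end{equation}
where the middle term is absent for $K=2$.

\step{Step 2: The Uniform Bound.}
The even part of $G_\omega$ is at most $1+C(x^2\wedge1)$. Since $r$ is even,
\eqref{eq:lines} and \eqref{eq:moments} give, for $0<\eta\le1$,
\begin{equation}\label{eq:pairpart}
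 \E_\nu[r(\Gamma)\ind\{v<\eta\}]\le\kap\rho-\int\bar r(\eta\ell)\,\dd Q+C\Lambda.
\end{equation}
Take $\eta=1$. By \eqref{eq:moments} we also have
$\E_\nu[r_3(\Delta_{(3)})]\le C\Lambda\log(1/\varepsilon)$. This proves the first
claim. It also proves the second when $K=2$, since then $\chi_\nu=0$.

\step{Step 3: The Preliminary Step.}
Let $K\ge3$, let the prices be balanced, and fix $0<\eta_-<\eta<\eta_+<1$. Under
the prior, the means $\hat\mu$ of any one stage are independent normals with
variance at least $\sigma_0^2$. So \textsc{Screen}$(\sqrt\Lambda)$ reaches stage $j$
with probability at most $Cd_j^2$, and its expected cost is $O(\Lambda^{3/2})$.

A batch taken after stage $j$ has size at most $C_\eta\Lambda/d_j^2$. It confirms a
wrong leader with probability at most $e^{-\hat u}$, and
$\lambda e^{-\hat u}\le d_j^{-2}$. Errors therefore cost $O(\Lambda)$ in total.

Now call stage $j$ accurate if $\|\hat\mu-\mu\|\le\Lambda^{-1/8}d_j$. This fails
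with probability at most $2Ke^{-\Lambda^{1/4}/2}$, independently of $\mu$ and the
past. Batches that follow an inaccurate stage thus cost $o(1)$ in total. If a batch
follows an accurate stage, the gaps of $\hat\mu$ and $\mu$ agree up to factors
$1+O_\eta(\Lambda^{-1/8})$. Its size is then $(1+o(1))u(\ell)H(\mu)$, and $\mu$
satisfies $v\ge\eta_-$ and $\ell\ge\ell_-/2$. By Lemma~\ref{lem:triple}, the risk
of the preliminary step is at most
\begin{equation}\label{eq:front}
 \big(\tfrac12\chi_\nu I(\eta_-)+o(1)\big)\Lambda^2.
\end{equation}

Consider an instance with $v\ge\eta_+$ and $\ell\ge2\ell_-$. With probability
$1-o(1)$ all stages are accurate, and then a batch is taken for the correct leader.
Each standardized difference has mean at least
$\sqrt{2\hat u}\,(1+\Lambda^{-1/10}/3)$, and $\hat u\ge\sqrt\Lambda$. So
\textsc{Screen-and-Test} is started with probability $o(1)$, uniformly over these
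instances.

\step{Step 4: The Remaining Risk.}
On $\{v\ge\eta_+\}$, both $\Gamma$ and $\Delta_{(3)}$ have densities at most
$C_\eta(x\wedge1)$. By \eqref{eq:moments} and \eqref{eq:STrisk}, the integral of
$r_{\mathrm{ST}}$ over this set is $O_\eta(\Lambda^2)$. Over its subset where
$\ell<2\ell_-$, the integral is $O_\eta(\Lambda^{3/2})$. By Step~3, the set
contributes $o(\Lambda^2)$.

On $\{v<\eta_+\}$, the density of $\Delta_{(3)}$ is at most
$C\min\{1,\eta_+x\}$. Now \eqref{eq:pairpart}, Lemma~\ref{lem:tail} and
\eqref{eq:window} bound the contribution of this set by
\[
 \kap\rho-\frac{\chi_\nu}2\cdot\frac8{\eta_+}\Lambda^2+(C\eta_++o(1))\Lambda^2.
\]
Add \eqref{eq:front}. After $\delta\to0$, let $\eta_\pm\to\eta$ and then
$\eta\downarrow0$, and use \eqref{eq:ctri}.
\end{proof}

Proposition~\ref{prop:upper} and Lemma~\ref{lem:dual} prove
Theorem~\ref{thm:upper}(i) and (ii). Now apply (i) at $(q\delta,q\alpha)$, multiply
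by $q$, and let $q\downarrow0$. By \eqref{eq:homog} and Lemma~\ref{lem:known}(b),
\begin{equation}\label{eq:Psilower}
 \Psi\ge c\,\mathfrak r.
\end{equation}
This verifies the last condition in Lemma~\ref{lem:dual}.

\section{The Upper Bound When Abstention Dominates}\label{app:upper3}

Here we prove Theorem~\ref{thm:upper}(iii) on paths with $\alpha\ge1/L$.
Appendix~\ref{app:finish} removes this restriction.

\begin{proof}
\textbf{Step 1: The Price of Abstention.}
Choose $h$ so that $-Lh$ is a subgradient of the convex function
$\Tstar(\delta,\cdot)$ at $\alpha$. Then every policy with error probability at
most $\delta$ satisfies
\begin{equation}\label{eq:dual3}
 \Tstar(\delta,\alpha)\le\E_\nu[\tau]+Lh\,(\Pp_\nu(D=?)-\alpha).
\end{equation}
For fixed $q$ near $1$, we have $\Tstar(\delta,q\alpha)\sim LV_\nu(q\alpha)$. This
follows from Lemma~\ref{lem:known}(c) along any subsequence on which $\alpha$
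converges, using monotonicity in $\alpha$ when the limit is positive. Since
$V_\nu(\alpha)\asymp\alpha h_\alpha$, difference quotients give, for small fixed
$\zeta>0$,
\[
 h_{(1+\zeta)\alpha}-o(h_\alpha)\le h\le h_{(1-\zeta)\alpha}+o(h_\alpha).
\]
The function $a^2h_a$ is continuous and positive on $[0,1)$, so $h/h_\alpha\to1$.
In particular, $g\asymp\alpha$, $h\le CL^2$ and
$L^{1/3}\overline W(h)\asymp1/s$. Also, $\beta=L+O(\log L)$.

Run \textsc{Screen-Monitor-Confirm} with this $h$ and a fixed $A$. Step~4 chooses
$A'$ as a function of $A$. By Lemma~\ref{lem:gamma}, we can take $\sigma$ with
$\int_{-A'}^{A'}\mathcal L_\sigma\le\gamma+1/A$. Let $L$ be large.

\step{Step 2: Confirmation.}
If confirmation starts after stage $j$, then $\Gamma(m^0)\ge\max\{2g,d_j\}$ by
Lemma~\ref{lem:level}(a). Hence $H(m^0)\le Kh$ and
$t_j\Gamma(m^0)^2\ge(g/s)^{1/2}=L^{1/6}$.

The batches are well defined. Until an abort, Lemma~\ref{lem:stable} gives
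\[
 T_{2,i}/T_{1,i}=2+o(1),\qquad T_{3,i}/T_{2,i}=1+L^{-0.45}+O(L^{-0.47}).
\]
On a borderline run, $a\asymp s$ and $n_i^\star(m^0)\asymp n_i^\star(\xi)$. By
Lemma~\ref{lem:level}(a), monitoring uses at most $CA'L^{2/3}n_i^\star(m^0)$
observations of arm $i$, which is less than $T_{1,i}$.

When the posterior precision of an arm rises from $n$ to $n'$, its posterior mean
moves by an independent $\mathcal N(0,1/n-1/n')$ variable. Also,
$1/n_b^\star+1/n_i^\star=\Delta_i^2/2$. If the three batches are run to completion,
the relative change of each gap in them therefore has variance at most
\[
 2L^{-1/6},\qquad CL^{-1},\qquad CL^{-1.45},
\]
respectively. Each of these is smaller than $e_q^2$ by a power of $L$. So an abort
has probability at most $e^{-L^c}$. It costs at most $CLh\le CL^3$ in confirmation
pulls and penalty, and thus contributes $o(1)$ to \eqref{eq:dual3}.

Let $n$ be the vector of posterior precisions. At a recommendation,
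$Z(m^3,n)\ge\varphi_3(1-e_3)^2\beta\ge\beta$. The posterior error probability is
then at most $Ke^{-\beta}=\delta$, so \eqref{eq:dual3} applies.

If the second batch ends without an abort, confirmation uses $\varphi_3\beta H(m^2)$
observations in total. At that time $Z(m^2,n)\ge L/2$ and $H(m^2)\le2Kh$. By
Lemma~\ref{lem:post}, this total is at most $L+CL^{0.3}$ times the posterior mean
of $\widetilde H$.

Let $E$ be the event that the policy abstains during screening or monitoring. Let
$\tau_{\rm scr}$ and $\tau_{\rm mon}$ count the observations of these two phases.
We have the identity
\begin{equation}\label{eq:split}
 h\ind_E+\widetilde H\ind_{E^c}
 =H\wedge h+(h-\widetilde H)^+\ind_E+(h-\widetilde H)^-\ind_{E^c}.
\end{equation}
The function $h\mapsto\E_\nu[H\wedge h]-h\alpha$ has its maximum $V_\nu(\alpha)$ at
$h_\alpha$. Since $L^{0.3}\E_\nu[\widetilde H]=o(1/s)$, inequality \eqref{eq:dual3}
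yields
\begin{equation}\label{eq:regret}
 \Tstar\le LV_\nu(\alpha)+\E_\nu[\tau_{\rm scr}]+\E_\nu[\mathcal D]+o(1/s),
\end{equation}
where
$\mathcal D:=(\tau_{\rm mon}+L(h-\widetilde H)^+)\ind_E+L(h-\widetilde H)^-\ind_{E^c}$.

\step{Step 3: Screening.}
After $t_j$ observations per arm, $m$ has independent normal coordinates with
means $\nu_i$ and variance $\sigma_0^2-o(1)$. Therefore
$\Pp_\nu(|\theta(m)|\le d)\le Cd$, and stage $j$ is reached with probability at
most $Cd_j$. This gives
\[
 \E_\nu[\tau_{\rm scr}]\le C\sum_jd_jt_j\le CA^{-1/2}/s.
\]
Suppose that a run leaves the screen at stage $j$ and is not borderline. Then
$\mathcal D=0$ unless $\theta(\mu)$ and $\theta(m)$ have opposite signs. In that
case $\|\mu-m\|\ge d_j/2$, and $\mathcal D\le Cs^{-3}\|\mu-m\|$ by
\eqref{eq:taylor}. Given the data, $\mu-m$ is centered normal with variances at
most $1/t_j$. These runs therefore contribute at most
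\[
 Cs^{-3}\sum_jd_j^2e^{-c\sqrt{d_j/s}}\le CA^{-1/2}/s
\]
to $\E_\nu[\mathcal D]$.

\step{Step 4: Borderline Runs.}
These runs have probability at most $CAs$. Given the screening data, the mean of
$\|\mu-\xi\|^2$ is at most $C_As^2$. By \eqref{eq:taylor}, we may replace
$L(h-\widetilde H)$ in $\mathcal D$ by $a^{-3}\theta_\xi(\mu)$, at a total cost of
$O_A(1/g)=o(1/s)$.

Given the screening data, $\theta_\xi(\mu)=\theta(m^0)+Y$. Here $Y$ is centered
normal, with a variance that depends on the data only through $y$ and is at most
$2A^{3/2}s^2$. The modified loss has conditional mean
$a^{-2}\E[\mathcal L_\sigma((\theta(m^0)+Y)/a)]$. For fixed $b$ and $y$, its
Lebesgue integral over $|m_b^0-\psi_h(y)|\le As$ equals
\[
 \frac1a\int_\R\mathcal L_\sigma(x)\,\Pp(|ax-Y|\le As)\,\dd x.
\]
For $|x|>A'$ we have $\mathcal L_\sigma(x)\le2|x|$. Since $a\asymp s$, we can choose
$A'$, depending only on $A$, so that this range adds at most $1/A$ to the last
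integral. The display is then at most $(\gamma+2/A)(Lk_h(y))^{1/3}$.

The coordinate densities of the stage-$0$ posterior mean converge to the $f_i$,
both uniformly and in $L^1$. Integrating over $y$ and summing over $b$, the
borderline runs contribute at most
$(\gamma+2/A)L^{1/3}\overline W(h)+o(1/s)$. Insert this and Step~3 into
\eqref{eq:regret}. Use $\overline W(h)\sim W_\nu(\alpha)$, and finally let
$A\to\infty$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{The Uniform Bound and Bounded Budget Ratios}

By Lemma~\ref{lem:dual} and \eqref{eq:Psilower}, the next result proves
Theorem~\ref{thm:lower}(i) and (ii).

\begin{proposition}
For admissible prices, $R_\nu\ge\kap\rho-C\Lambda\log(1/\varepsilon)$, and the
remainder is $C\Lambda$ when $K=2$. For balanced prices,
$R_\nu\ge\kap\rho-(\ctri\chi_\nu+o(1))\Lambda^2$ as $\delta\to0$.
\end{proposition}

\begin{proof}
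Fix a policy $\pi$ with $\E_\nu[r_\pi]\le R_\nu+1$.

\step{Step 1: A Test on Each Line.}
Fix a tie $\omega$ with pair $i,j$ and level $t$. We simulate $\pi$ at
$\mu(\omega,x)$, using one unit increment $X'$ of $X$ for each pull. Arm $i$
returns $t+X'/2$ and arm $j$ returns $t-X'/2$. The other arms are simulated from
the seed. Answer $+$ if $D=i$, abstain if $D=?$, and answer $-$ otherwise. For
every $x\ne0$, this test has risk at most $r_\omega(x):=r_\pi(\mu(\omega,x))$.

Choose $p$ so that $2\Phi(px)$ and $G_\omega(x)$ have the same derivative at zero.
For a small constant $y_0\le1$,
\[
 G_\omega(x)\ge2\Phi(px)(1-x^2/y_0^2)^+=2\Phi(px)\,\Pp(U>|x|),
\]
where $U$ has density $2y/y_0^2$ on $(0,y_0)$. Note that $\E[1/U]<\infty$. For
$0<\eta\le1$, it follows that
\begin{equation}\label{eq:layer}
 \frac12\int_{|x|<\eta\ell}r_\omega G_\omega\,\dd x
 \ge\E\int_{|x|<(\eta\ell)\wedge U}\Phi(px)r_\omega(x)\,\dd x.
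\end{equation}
By Lemma~\ref{lem:trunc}(a) and $\rho\le C\Lambda/\varepsilon$, the right side is at
least
\begin{equation}\label{eq:crude}
 \rho-C\Lambda-\frac{C\Lambda}{(\eta\ell)\vee\varepsilon}.
\end{equation}
Integrating in \eqref{eq:lines} gives
\begin{equation}\label{eq:crudetotal}
 \E_\nu[r_\pi\ind\{v<\eta\}]\ge\kap\rho-C_\eta\Lambda\log(1/\varepsilon).
\end{equation}
The case $\eta=1$ is the uniform bound. For $K=2$, the last term of
\eqref{eq:crude} vanishes, and both claims follow.

From now on, let $K\ge3$ and let the prices be balanced. Subtracting
\eqref{eq:crudetotal} from the uniform bound of Proposition~\ref{prop:upper} gives
\begin{equation}\label{eq:apriori}
 \E_\nu[r_\pi\ind\{v\ge\eta\}]\le C_\eta\Lambda^2\qquad\text{for each }\eta>0.
\end{equation}
Fix $\eta,\zeta\in(0,1/4)$.

\step{Step 2: Instances with $v<\eta$.}
For ties outside $\mathcal W$, keep the bound \eqref{eq:crude}. Their total deficit
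below $\rho$ is $O_\eta(\Lambda^{3/2})$. For ties in $\mathcal W$, apply
Lemma~\ref{lem:trunc}(b) with $y=\eta\ell$ and $u=u(\ell)$ when $U\ge\eta\ell$, and
apply part (a) otherwise. Then \eqref{eq:layer} is at least
\[
 \rho-C\Lambda-(8+\zeta)\frac{u(\ell)}{\eta\ell}
 -\zeta\int_{\eta\ell<|x|<M\eta\ell}r_\omega(x)\,\dd x.
\]
Every instance in the last integral has shape at least $\eta$. This is clear for
$|x|<\ell$. For $|x|\ge\ell$, we have $\Gamma\ge|x|/2$ and $\Delta_{(3)}\le|x|$, so
the shape is at least $1/3$. In addition, $G_\omega\ge1/2$ on this range for small
$\delta$, because $\ell\le1/\Lambda$. For each pair $i<j$, the map
$(\omega,x)\mapsto\mu$ is injective. By \eqref{eq:apriori}, the $Q$-integral of the
last term is therefore at most $C_\eta\zeta\Lambda^2$. With \eqref{eq:window},
\begin{equation}\label{eq:regionII}
 \E_\nu[r_\pi\ind\{v<\eta\}]\ge\kap\rho-\frac{\chi_\nu}2\cdot\frac8\eta\Lambda^2
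 -(C_\eta\zeta+o(1))\Lambda^2.
\end{equation}

\step{Step 3: Errors Are Rare near Most Three-Way Ties.}
Let $\mathcal R:=\mathcal W\cap\{v\ge\eta,\ \|\mu\|\le\Lambda\}$. The condition on
$\|\mu\|$ removes prior mass $O(e^{-c\Lambda^2})$, so it does not affect
\eqref{eq:window}. For $\mu\in\mathcal R$ of width $\ell$, define
\[
 \mathcal A(\mu):=\{\mu':\|\mu'-\mu\|\le2\ell,\ \Gamma(\mu')\ge\zeta\ell\},\qquad
 \bar e(\mu):=\ell^{-K}\int_{\mathcal A(\mu)}\Pp_{\mu'}(\text{error})\,\dd\mu'.
\]
Each $\mu'\in\mathcal A(\mu)$ has width between $\zeta\ell$ and $9\ell$, and shape
at least $\zeta/9$. The prior densities at $\mu$ and $\mu'$ differ by a bounded
factor, since $\ell\|\mu\|\le1$. For fixed $\mu'$, the bounds on the width give
$\int\ell(\mu)^{-K}\ind\{\mu'\in\mathcal A(\mu)\}\,\dd\mu\le C_\zeta$. By Tonelli's
theorem and \eqref{eq:apriori},
\[
 \E_\nu[(\lambda\bar e+r_\pi)\ind_{\mathcal R}]\le C_{\eta,\zeta}\Lambda^2.
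\]
On $\mathcal R$ we have $u(\ell)H_3\le C_\eta\Lambda/\ell^2$. So the subset where
$\lambda\bar e+r_\pi>\Lambda^3/\ell^2$ contributes only $O_{\eta,\zeta}(1)$ to the
second integral in \eqref{eq:window}. On the rest of $\mathcal R$, with
$u=u(\ell)\ge\sqrt\Lambda$ and $b$ the best arm,
\begin{equation}\label{eq:good}
 \bar e(\mu)\le\Lambda^3e^{-u},\qquad\Pp_\mu(D\ne b)\le C\Lambda^3e^{-u}.
\end{equation}

\step{Step 4: Instances with $v\ge\eta$.}
Fix $\mu$ in this remaining set, and put $n_i=\E_\mu[N_i]$. By the definition of
$H_3$, either the second-best or the third-best arm, say $j$, satisfies
\[
 \frac{\Delta_j^2}{2(1/n_b+1/n_j)}\le\frac{\E_\mu[\tau]}{H_3}.
\]
Move $\mu_b$ and $\mu_j$ to their average with weights $n_b,n_j$, or to their
midpoint if both weights vanish. For this alternative, the left side of
\eqref{eq:com} is the left side of the last display. Next, raise a highest arm
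other than $b$ by $3\zeta\ell$. Consider the cube of half-side $\zeta\ell$ around
the resulting point.

The cube lies in $\mathcal A(\mu)$, and $b$ is best nowhere in it. Throughout the
cube, the left side of \eqref{eq:com} is at most
\[
 \E_\mu[\tau]\,(1/H_3+C\zeta\ell^2)\le(1+C_\eta\zeta)\,\E_\mu[\tau]/H_3.
\]
At some point of the cube, the policy stops almost surely and errs with
probability at most $(2\zeta)^{-K}\bar e(\mu)$. Apply \eqref{eq:com} at that point
to the event $\{D=b\}$. By \eqref{eq:good},
$\E_\mu[\tau]\ge(1-C_\eta\zeta-o(1))uH_3$ uniformly. Integrating with
\eqref{eq:window} gives
\[
 \E_\nu[r_\pi\ind\{v\ge\eta\}]
 \ge\big(\tfrac12\chi_\nu I(\eta)-C_\eta\zeta-o(1)\big)\Lambda^2.
\]
Add \eqref{eq:regionII}. After $\delta\to0$, let $\zeta\downarrow0$ and then
$\eta\downarrow0$, and use \eqref{eq:ctri}.
\end{proof}

\subsection{The Lower Bound When Abstention Dominates}

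We prove Theorem~\ref{thm:lower}(iii) on paths with $\alpha\ge1/L$.

\begin{proof}
Take $h=h_\alpha$, $g=h^{-1/2}\asymp\alpha$ and $s=gL^{-1/3}$. Fix a policy that
meets both budgets and has finite expected cost, and let $E:=\{D=?\}$. All
estimates below are uniform in the policy.

\step{Step 1: The Cost of Recommending.}
At the stopping time, the posterior is $\bigotimes_i\mathcal N(m_i,1/n_i)$ with
$n_i=N_i+\sigma_0^{-2}$. Put $Z=Z(m,n)$. By the definition of $H$,
\begin{equation}\label{eq:ZH}
 \tau+K\sigma_0^{-2}\ge ZH(m)\qquad\text{whenever }Z>0.
\end{equation}
Any recommendation has posterior error probability at least $\Phi(-\sqrt{2Z})$.
With $L':=L-2\log L$, the error budget gives
\[
 \Pp_\nu(E^c,\ Z<L')\le\frac\delta{\Phi(-\sqrt{2L'})}\le C\alpha L^{-3/2}.
\]
This event contributes at most $C/g$ to $L\E_\nu[\widetilde H\ind_{E^c}]$. On
$\{Z\ge L'\}$, Lemma~\ref{lem:post} bounds the posterior mean of $\widetilde H$ by
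$(1+C/L)H(m)+Che^{-L/8}$. Combine this with \eqref{eq:ZH}, $h\le CL^2$ and
$\E_\nu[\widetilde H]\le C/g$ to obtain
\[
 \E_\nu[\tau\ind_{E^c}]\ge L\,\E_\nu[\widetilde H\ind_{E^c}]-\frac{C\log L}g.
\]
Since $\Pp_\nu(E)\le\alpha$, the identity \eqref{eq:split} now gives
\begin{equation}\label{eq:lowregret}
 \E_\nu[\tau]\ge LV_\nu(\alpha)
 +\E_\nu\big[(\tau+L(h-\widetilde H)^+)\ind_E+L(h-\widetilde H)^-\ind_{E^c}\big]
 -o(1/s).
\end{equation}

\step{Step 2: Lines Across the Level Set.}
Fix $A>0$. For an arm $b$ and $y\in\R^{K-1}$, put $a=(Lk_h(y))^{-1/3}\asymp s$.
For $|x|\le Aa$, consider the instance
\[
 \mu_b=\psi_h(y)+x/2,\qquad\mu_i=y_i-x/2\quad(i\ne b).
\]
For large $L$, its best arm is $b$. Since $\psi_h$ commutes with common shifts,
$\mu_b=\psi_h(\mu_{-b})+x$. The map $(y,x)\mapsto\mu$ is thus a composition of two
shears. It is injective and preserves Lebesgue measure.

On this line $\theta_\xi(\mu)=x$, where $\xi=\xi_b(y)$. By \eqref{eq:taylor},
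$L(h-\widetilde H)=(1+o(1))a^{-3}x$ uniformly. Any pull can be simulated from one
unit increment $X'$ of $X$: arm $b$ returns $\psi_h(y)+X'/2$, and arm $i\ne b$
returns $y_i-X'/2$. So the policy defines an abandonment rule, equal to $\tau$ on
$E$ and to $\infty$ otherwise. By Lemma~\ref{lem:gamma}, the expected loss in
\eqref{eq:lowregret}, integrated over $|x|\le Aa$, is at least
\[
 (1-o(1))\,\gamma_A\,(Lk_h(y))^{1/3}.
\]

Multiply this by the minimum of the prior density on the segment. That minimum
differs from $f_b(\psi_h(y))\prod_{i\ne b}f_i(y_i)$ by $O_A(s)$ in $L^1(\dd y)$.
Integrating over $y$ and summing over $b$, the expectation in
\eqref{eq:lowregret} is at least $\gamma_AL^{1/3}W_\nu(\alpha)-o(1/s)$. Since
$L^{1/3}W_\nu(\alpha)\asymp1/s$, letting $A\to\infty$ completes the proof.
\end{proof}

\subsection{Very Small Abstention Budgets and Proof of
Corollary~\ref{cor:main}}\label{app:finish}

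\begin{proof}
By \eqref{eq:homog}, $\alpha\Psi(\delta,\alpha)=\Psi(e^{-L},1)$ depends only on $L$.
Take $\alpha=1/L$. Part (i) of the two theorems and Lemma~\ref{lem:known}(c) give
$\Psi(e^{-L},1)/L\to8$. Next fix $\alpha\le1/4$, divide part (i) by $\Lambda$, and
let $\delta\downarrow0$. This gives
\[
 |V_\nu(\alpha)-8\kap^2/\alpha|\le C\log(1/\alpha).
\]
On a path with $L\to\infty$ and $\alpha\le1/L$, we have
$\Lambda\log(1/\alpha)=o(L^{1/3}/\alpha)$. Part (i) and the last display therefore
yield
\begin{equation}\label{eq:transfer}
 \frac{\alpha\,[\Tstar(\delta,\alpha)-V_\nu(\alpha)L]}{L^{1/3}}
 =\kap^2\,\frac{\Psi(e^{-L},1)-8L}{L^{1/3}}+o(1).
\end{equation}
For $\alpha=1/L$, part (iii) of both theorems is already proved. By
Lemma~\ref{lem:level}(c), the left side then tends to $16^{1/3}\gamma\kap^2$. This
proves Corollary~\ref{cor:main}(ii).

The main term on the right of \eqref{eq:transfer} depends only on $L$. So the left
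side has the same limit on every path with $\alpha\le1/L$. By
Lemma~\ref{lem:level}(c) again, this is part (iii) of both theorems on such paths.
A general path splits into the subsequences $\alpha\ge1/L$ and $\alpha<1/L$, so
both theorems are now proved.

Corollary~\ref{cor:main}(i) follows from the uniform bounds, \eqref{eq:Psiupper},
\eqref{eq:Psilower}, and $\Lambda\le C\varepsilon\,\mathfrak r\log(1/\varepsilon)$.
Part (iii) of the corollary follows from its parts (i) and (ii) with
$L=(1-p)\Lambda$.
\end{proof}

\end{document}
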